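# How Many State Variables Justify a Plan? Tight Complexity Bounds for Unobserved Domain Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In unobserved domain learning, we see a sequence of actions but no states, and we seek a domain in which the sequence is a non-redundant plan. A plan is well-justified if no single action can be dropped from it, and perfectly justified if no nonempty set of actions can be dropped.

Bachor, Dekker, and Behnke (2025) placed the problem for perfect justification in coNP for arbitrary domains and in $\Sigma_2^P$ for domains with polynomially many state variables. They left hardness open. For well-justification they proved NP-completeness using three variables and left growing bounds open.

We prove that the two problems for perfect justification are coNP-complete and $\Sigma_2^P$-complete, and that the bounded problem is NEXP-complete if the bound is an arbitrary binary number. Perfectly justifiable plans of length $n$ need $2^{\Theta(\sqrt n)}$ variables in the worst case, which settles a conjecture of these authors. For well-justification, we prove NP-completeness for every efficiently computable bound between $35$ and $n/22$, and we show that the least number of variables is NP-hard to approximate within $n^{1-\varepsilon}$.

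## Introduction

A planner relies on a *domain*, which specifies what each action requires and what it changes. Since writing domains by hand is laborious, *domain learning* tries to recover them from plans that have been executed. If states are not observed, the learner must invent the state variables as well. Executability alone gives no guidance here, because a domain without preconditions admits every plan. The task becomes meaningful once we assume that the observed plan contains nothing superfluous.

Bachor, Dekker, and Behnke (2025) formalized this task for well-justified and perfectly justified plans. They showed that learning from a well-justified plan is in P, but NP-complete if the number of variables is bounded. For perfectly justified plans they showed membership in coNP and $\Sigma_2^P$, respectively. Three questions remained. Are these two membership results tight? Can perfect justification require exponentially many variables, as they conjectured? And how hard is well-justification for bounds, such as $\log n$, that grow with the plan length $n$?

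In this paper, we answer all three questions. The table lists our completeness results, where $\varepsilon>0$ is arbitrary and $c>0$ is an absolute constant.

| Justification | Bound $f(n)$ on the variables | Complete for | Result |
|---|---|---|---|
| well | $35\le f(n)\le n/22$ | NP | Theorem 3 |
| perfect | $17\log n\le f(n)\le O(\log n)$ | NP | Theorem 5 |
| perfect | $n^\varepsilon\le f(n)\le n^{O(1)}$ | $\Sigma_2^P$ | Theorem 6 |
| perfect | $2^{n^\varepsilon}\le f(n)\le 2^{c\sqrt n}$ | NEXP | Theorem 7 |
| perfect | none, or $f(n)\ge 2^{5\sqrt n}$ | coNP | Theorem 1, Corollary 1 |

We begin with related work, followed by definitions and basic tools. We then treat unbounded domains and, finally, bounded domains.

## Related Work

Both notions of justification are due to Fink and Yang (1992), whose work shows that checking perfect justification in a *given* domain is coNP-complete. This hardness does not transfer directly to learning, since the learner may introduce variables that the reduction did not intend. Bachor and Behnke (2024) analyzed learning from justified plans with fully observed states. Gösgens, Jansen, and Geffner (2025, 2026) developed algorithms that learn lifted domains from traces with little or no state information.

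The closest work is that of Bachor, Dekker, and Behnke (2025), henceforth BDB. We know of no later improvement of their bounds. We build on three of their ideas:

- Their Lemma 5 certifies invalidity by one variable and one segment of the plan, and makes that variable as permissive as possible.
- Their Lemma 4 rules out unwanted variables by listing pairs of actions, and obtains exponentially many variables by selecting one action from each of several pairs.
- Their Theorem 3 lets variables play the role of colors, although with a different construction from ours.

We also pass through a problem about small unsatisfiable sets of clauses. Closely related minimization problems are known to be $\Sigma_2^P$-complete (Umans 2001; Liberatore 2005), and our encoding of existential quantifiers is of the kind used there. Graph products are a standard tool in the study of approximate coloring (Linial and Vazirani 1989). We prove the facts about clauses and products that we need.

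## Problem Definition

We use the setting of BDB, which is STRIPS (Fikes and Nilsson 1971) without negative preconditions. We describe domains one variable at a time. Logarithms are binary unless written $\ln$.

**Definition 1.** *A variable is a triple $x=\langle D,A,P\rangle$ of sets of actions with $A\cap(D\cup P)=\emptyset$. The actions in $D$ delete $x$, those in $A$ add $x$, and those in $P$ require $x$. A domain is a finite set of variables.*

### Planning

A *plan* is a sequence of actions. We write concatenation by juxtaposition. Execution starts with all variables false. A plan is *valid* in a domain if each action finds the variables it requires to be true. The last action of a plan represents its goal.

**Definition 2.** *Let $\bot$ be a symbol that is not an action. A window of a plan $\pi$ is an infix of $\bot\pi$ of length at least two. A window $(a,\dots,b)$ violates $\langle D,A,P\rangle$ if $a\in D\cup\{\bot\}$, $b\in P$, and it contains no action of $A$. A variable rejects $\pi$ if some window of $\pi$ violates it. Otherwise it is consistent with $\pi$.*

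A variable is false exactly if it has not been added since its last deletion or, when there is no deletion, since the start. Hence a plan is valid in a domain if and only if no variable of the domain rejects it.

### Plan Justification

**Definition 3.** *We write $\pi'\lll\pi$ if $\pi'$ results from $\pi$ by omitting a nonempty set of positions that does not include the last. We write $\pi'\prec\pi$ if exactly one such position is omitted. A plan $\pi$ that is valid in a domain is well-justified in it if no $\pi'\prec\pi$ is valid, and perfectly justified if no $\pi'\lll\pi$ is valid.*

**Lemma 1.** *Let $x$ be consistent with $\pi$, and let a window of $\pi'\lll\pi$ violate $x$. Then some omitted position between the endpoints of the window holds an action that adds $x$.*

*Proof.* Otherwise, the window of $\pi$ with the same endpoints would violate $x$. □

### Domain Learning

**Definition 4.** *Let $\omega(\pi)$ and $\kappa(\pi)$ be the least numbers of variables of a domain in which $\pi$ is well-justified and perfectly justified, respectively. The value is $\infty$ if there is no such domain.*

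Thus $\kappa(\pi)$ is the least number of variables consistent with $\pi$ that together reject all $\pi'\lll\pi$, and $\omega(\pi)\le\kappa(\pi)$. BDB do not count variables that are never added. This makes no difference: if such a variable is consistent with $\pi$, then no action of $\pi$ requires it, and it can be discarded.

The *unbounded* learning problems ask whether $\omega(\pi)$ or $\kappa(\pi)$ is finite. The *bounded* problems ask whether it is at most a given $k$.

### Plans Composed of Blocks

All our reductions produce *block plans*
$$\pi=\mathtt s_0\,w_1\,\mathtt s_1\,w_2\cdots w_r\,\mathtt s_r .$$
The *separators* $\mathtt s_i$ are actions that occur only once, and the *blocks* $w_i$ are sequences of other actions. The order of the blocks will not matter. Appending empty blocks pads a block plan to any greater length.

A position in a block $w$ is *pinned* in either of two cases:

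- Its action occurs only once in $w$.
- We have $w=u\,c\,u'$, where the action $c$ occurs only once in $w$, the position lies in $u$ or $u'$, and its action occurs only once in that part.

Let $\lambda(n):=4\lceil\log n\rceil$.

**Lemma 2.** *Let $\pi$ be a block plan of length $n\ge2$. There exist the following variables, all consistent with $\pi$:*

*(i) at most $\lambda(n)$ variables that together reject every $\pi'\lll\pi$ that omits a separator;*

*(ii) two variables that together reject every $\pi'\prec\pi$ that omits a separator;*

*(iii) one variable per pinned position, such that together they reject every $\pi'\lll\pi$ that retains all separators and omits a pinned position.*

*Proof.* (i) Let the code of $i$ be the set of triples $(i\bmod 2,\ j,\ \text{bit } j\text{ of } i)$ with $0\le j<\lceil\log n\rceil$. Use one variable for each possible triple. The separator $\mathtt s_i$ adds the code of $i$, deletes the other triples, and, if $i>0$, requires the code of $i-1$. This respects Definition 1 because consecutive codes are disjoint. The codes are distinct and have equal size, so $\mathtt s_i$ with $i>0$ is executable exactly if the most recent separator is $\mathtt s_{i-1}$. As $\mathtt s_r$ is retained, all separators must be retained.

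(ii) Do the same with $\{i\bmod 2\}$ as the code of $i$. If only $\mathtt s_i$ is omitted, then $\mathtt s_{i+1}$ is not executable.

(iii) Let the position lie in $w_i$ and hold the action $a$. If $a$ occurs only once in $w_i$, use $\langle\{\mathtt s_{i-1}\},\{a\},\{\mathtt s_i\}\rangle$. These variables force all positions of the first kind to be retained.

Otherwise $w_i=u\,c\,u'$, and we now know that $c$ is retained. For a position in $u'$, use $\langle\{c\},\{a\},\{\mathtt s_i\}\rangle$. For a position in $u$, use
$$\langle\{\mathtt s_{i-1}\},\ \{a\}\cup\{\mathtt s_j\mid j\ne i-1\},\ \{c\}\rangle .$$
The last variable is true throughout every other block, so it is consistent with $\pi$. In each case, omitting the position creates a violating window. □

## Unbounded Domains

A domain in which $\pi$ is valid is *most restrictive* if every plan over the actions of $\pi$ that is valid in it is valid in all domains in which $\pi$ is valid. If $\pi$ can be justified at all, it is justified in such a domain. BDB (Lemma 4) showed that a most restrictive domain may need $2^{\Omega(\sqrt n)}$ variables. We start with a matching upper bound. The counting argument resembles the folklore proof that a graph with $n$ edges and no isolated vertices has $2^{O(\sqrt n)}$ cliques.

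**Lemma 3.** *Every plan $\pi$ of length $n$ has a most restrictive domain with at most $(n+1)^4e^{\sqrt{8n}}$ variables.*

*Proof.* Let $\Sigma$ be the set of actions of $\pi$. For $S\subseteq\Sigma$, let $S^\circ$ be the set of actions in the longest prefix of $\pi$ that uses only actions of $S$. Call $S$ *cohesive* if any two distinct actions of $S\setminus S^\circ$ occur together in an infix of $\pi$ that uses only actions of $S$.

**Claim:** There are at most $(n+1)^2e^{\sqrt{8n}}$ cohesive sets.

There are at most $n+1$ possibilities for $S^\circ$. If $S\neq S^\circ$, choose $a\in S\setminus S^\circ$ with the least number $t$ of occurrences in $\pi$. Then $|S\setminus S^\circ|\le u:=\lfloor n/t\rfloor$.

Given $S^\circ$ and $a$, we recover $S$ by membership questions. Start with $Y=S^\circ\cup\{a\}$ and $Z=\emptyset$. From each occurrence of $a$, walk to the left and to the right until reaching an action outside $Y$ or an end of $\pi$. If one of these $2t$ walks stops at an action outside $Z$, take the first such walk in a fixed order and ask whether that action is in $S$. Insert the action into $Y$ if it is, and into $Z$ otherwise. Repeat, with the walks recomputed, as long as possible.

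There are at most $u$ positive answers. A negative answer blocks its walk permanently, so there are at most $2t$ negative answers. At termination, $Y$ contains the actions of every infix over $S$ that contains $a$. By cohesion, $Y=S$.

The procedure is determined by $S^\circ$, $a$, and the answers. For fixed $S^\circ$ and $a$, the answer string of one set is therefore not a prefix of that of another. Extend each string to one with exactly $u$ positive and $2t$ negative answers. The extended strings are distinct, so the number of sets is at most
$$\binom{u+2t}{2t}=\sum_i\binom ui\binom{2t}i\le\sum_i\frac{(2tu)^i}{(i!)^2}\le\Big(\sum_i\frac{(2tu)^{i/2}}{i!}\Big)^2\le e^{\sqrt{8n}}.$$
In total there are at most $(n+1)(1+ne^{\sqrt{8n}})$ cohesive sets, which proves the claim.

For $a\in\Sigma\cup\{\bot\}$, $b\in\Sigma$, and cohesive $S$, let
$$x_{a,S,b}:=\langle\{a\}\setminus\{\bot\},\ \Sigma\setminus(S\cup\{a,b\}),\ \{b\}\rangle .$$
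Let $\delta$ consist of those $x_{a,S,b}$ that are consistent with $\pi$. Its size is within the stated bound.

**Claim:** If a plan $\sigma$ over $\Sigma$ is rejected by some variable consistent with $\pi$, then it is rejected by a variable of $\delta$.

Among all windows of $\sigma$ that violate some variable consistent with $\pi$, choose a shortest one. Write it as $a\,w\,b$, let $x$ be such a variable, and let $S$ be the set of actions in $w$.

Let $a',b'\in S\setminus S^\circ$ be distinct, named so that $w$ has an infix $(a',\dots,b')$. This shorter window violates $\langle\{a'\},\Sigma\setminus S,\{b'\}\rangle$. By minimality, some window of $\pi$ violates this variable too. That window cannot start with $\bot$, as $b'\notin S^\circ$. So it is an infix of $\pi$ over $S$ from $a'$ to $b'$. Hence $S$ is cohesive.

The window $a\,w\,b$ violates $x_{a,S,b}$. No action of $S\cup\{a,b\}$ adds $x$, so any window of $\pi$ that violates $x_{a,S,b}$ would also violate $x$. Therefore $x_{a,S,b}\in\delta$. □

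### Perfectly Justified Plans

Since well-justification in unbounded domains is in P (BDB, Theorem 1), we turn directly to perfect justification. We will make variables behave like the clauses of a formula. To avoid confusion with state variables, we call the propositional variables of a formula *atoms*. We identify an assignment with its set of true literals.

**Definition 5.** *A term is a nonempty set of literals, possibly including complementary ones. A term system is a list $\Phi=(\Phi_1,\dots,\Phi_q)$, $q\ge1$, of nonempty sets of terms. A clause of $\Phi$ is a set of literals that, for some $j$, intersects every term of $\Phi_j$. A clause excludes the assignments that are disjoint from it. Let $\mu(\Phi)$ be the least number of clauses of $\Phi$ that together exclude all assignments, or $\infty$ if this is impossible.*

Let $\|\Phi\|$ be the sum of the sizes of all terms. The error in the next lemma is small even when $\Phi$ has exponentially many clauses.

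**Lemma 4.** *For a term system $\Phi=(\Phi_1,\dots,\Phi_q)$ over $v$ atoms, there is $\ell\in O((v+q)^2+\|\Phi\|)$ with the following property. For every $n\ge\ell$ we can construct, in time polynomial in $n$, a plan $\pi$ of length $n$ with*
$$\mu(\Phi)\le\kappa(\pi)\le\mu(\Phi)+2\ell+\lambda(n).$$

*Proof.* We use the literals $z_i,\bar z_i$ as actions, along with $\mathtt t$, $\#$, and $\mathtt d_j,\mathtt p_j$ for $1\le j\le q$. Let
$$L=(z_1,\dots,z_v,\mathtt t,\bar z_1,\dots,\bar z_v),\qquad M=(\mathtt d_1,\dots,\mathtt d_q)\,L\,(\mathtt p_1,\dots,\mathtt p_q).$$
The plan $\pi$ has the *main block* $L\,\#\,M\,\#\,L$ and the following further blocks:

1. $(a,\#,b)$ for all actions $a,b$ of $M$, including $a=b$.
2. $(\#,\mathtt d_1,\#)$.
3. $(a,b)$ for all $a,b\ne\mathtt t$ such that $a$ occurs before $b$ in $M$, except for the pairs $(z_i,\bar z_i)$ and $(\mathtt d_j,\mathtt p_j)$.
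4. $\mathtt d_j\,T\,\mathtt p_j$ for all $j$ and $T\in\Phi_j$. Here $T$ is listed without repetition, with its negative literals before its positive ones.

Let $\ell$ be the length of this block plan, and pad it to length $n$.

We call the copy of $L$ inside $M$ the *center*. Every position of a block that is outside the center is pinned. In the main block, the $\mathtt d_j$ and $\mathtt p_j$ occur only once, and splitting at $\mathtt d_1$ and at $\mathtt p_q$ pins the outer parts. Blocks of types 1 and 2 are split at their middle action. Blocks of types 3 and 4 have no repeated action.

For an assignment $\eta$, let $\pi_\eta\lll\pi$ result from omitting, in the center, $\mathtt t$ and all literals outside $\eta$.

**Claim:** If $x=\langle D,A,P\rangle$ is consistent with $\pi$ and rejects $\pi_\eta$, then the literals in $A$ form a clause of $\Phi$ that excludes $\eta$.

Let $W=(a,\dots,b)$ be a window of $\pi_\eta$ that violates $x$. By Lemma 1, $W$ spans an omitted position of the center whose action is in $A$. This action also occurs in both outer copies of $L$, which are retained. So $W$ lies strictly between those two occurrences. In particular, each of $a,b$ is either $\#$ or an action of $M$.

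Suppose that $W$ contains $\#$.

- If $a=b=\#$, then $W$ contains $\mathtt d_1$, and the block of type 2 violates $x$.
- If exactly one of $a,b$ is $\#$, then $(a,b)$ is an infix of a block of type 1, and it violates $x$.
- If neither is $\#$, then the block $(a,\#,b)$ violates $x$.

Each case contradicts consistency. Hence $W$ lies in what remains of $M$.

By consistency, $(a,b)$ is not a block of type 3. What remains of $M$ contains neither $\mathtt t$ nor complementary literals, so $(a,b)=(\mathtt d_j,\mathtt p_j)$ for some $j$. Then $W$ contains all literals of $\eta$, which gives $A\cap\eta=\emptyset$. Moreover, no block $\mathtt d_j\,T\,\mathtt p_j$ violates $x$, so $A$ intersects every $T\in\Phi_j$. This proves the claim.

A domain that perfectly justifies $\pi$ rejects every $\pi_\eta$. Each of its variables contributes at most one clause. Thus $\mu(\Phi)\le\kappa(\pi)$.

**Claim:** $\kappa(\pi)\le\mu(\Phi)+2\ell+\lambda(n)$.

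We may assume that $\mu(\Phi)$ is finite. Fix $\mu(\Phi)$ clauses that exclude all assignments. Let $R$ consist of $\#$ and all separators. We take the variables of Lemma 2(i) and (iii), and for each atom $z_i$ the variables
$$\begin{aligned}
e_i&=\langle\{z_i\},\ R\cup\{\mathtt t\},\ \{\bar z_i\}\rangle,\\
g_i&=\langle\{\mathtt d_1\},\ R\cup\{z_i\},\ \{\mathtt t\}\rangle,\\
\bar g_i&=\langle\{\mathtt t\},\ R\cup\{\bar z_i\},\ \{\mathtt p_1\}\rangle .
\end{aligned}$$
For each fixed clause $C$, we choose $j$ such that $C$ intersects all terms of $\Phi_j$ and take
$$x_C=\langle\{\mathtt d_j\},\ R\cup C,\ \{\mathtt p_j\}\rangle .$$
As $3v\le\ell$, the number of variables is as claimed.

We check that the new variables are consistent with $\pi$. The plan starts with a separator and the actions of $R$ add all of them. So a violating window would lie within $L$, within $M$, or within a block of type 3 or 4. In these sequences:

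- $z_i$ precedes $\bar z_i$ only in $L$ and $M$, where $\mathtt t$ is between them. This handles $e_i$.
- $\mathtt t$ occurs together with $\mathtt d_1$ or $\mathtt p_1$ only in $M$. There, $z_i$ is between $\mathtt d_1$ and $\mathtt t$, and $\bar z_i$ is between $\mathtt t$ and $\mathtt p_1$. This handles $g_i$ and $\bar g_i$.
- Whenever $\mathtt d_j$ precedes $\mathtt p_j$, all literals of some term of $\Phi_j$ are between them. This handles $x_C$.

Now let $\pi'\lll\pi$. By Lemma 2, we may assume that it omits only positions of the center. If it retains $\mathtt t$, then it omits a literal, and some $g_i$ or $\bar g_i$ rejects it. If it omits $\mathtt t$ and retains both $z_i$ and $\bar z_i$, then $e_i$ rejects it. In the remaining case, the literals retained in the center extend to an assignment. Some fixed clause $C$ excludes this assignment, and $x_C$ rejects $\pi'$. □

**Theorem 1.** *It is* coNP-*complete to decide whether a plan is perfectly justified in some domain.*

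*Proof.* **Membership:** This is Theorem 2 of BDB.

**Hardness:** Let $C_1\wedge\dots\wedge C_q$ be a CNF formula with nonempty clauses. Let $\Phi_j$ consist of the singletons of the literals of $C_j$. The clauses of $\Phi$ are then exactly the supersets of the $C_j$, so $\mu(\Phi)$ is finite if and only if the formula is unsatisfiable. By Lemma 4, this holds if and only if $\kappa(\pi)$ is finite. □

BDB conjectured that the exponential growth they found for most restrictive domains also occurs for perfect justification. We confirm this and determine the order of the exponent.

**Theorem 2.** *The largest finite value of $\kappa(\pi)$ over plans of length $n$ is $2^{\Theta(\sqrt n)}$. For large $n$, it is at most $2^{5\sqrt n}$.*

*Proof.* The upper bound follows from Lemma 3, since $\sqrt8\log e<5$.

For the lower bound, let $q=1$ and $\Phi_1=\{\{z_i,\bar z_i\}\mid 1\le i\le v\}$. Every clause mentions every atom and so excludes at most one assignment. Every assignment is excluded by its set of false literals, which is a clause. Hence $\mu(\Phi)=2^v$. As $\ell\in O(v^2)$, Lemma 4 applies with $v\in\Omega(\sqrt n)$. □

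## Bounded Domains

A *bound* is a function $f:\mathbb N\to\mathbb N$ such that $f(n)$ can be computed, in binary, in time polynomial in $n$. Inequalities on bounds need only hold for large $n$. We fix $f$ and ask whether $f(|\pi|)$ variables suffice. Hardness for a fixed bound implies hardness when $k=f(|\pi|)$ is supplied with the input.

### Well-Justified Plans

Let $G$ and $H$ be graphs on disjoint vertex sets. Let $Q\subseteq V(G)\times V(H)$ be nonempty and such that every vertex occurs in some pair. The *conflict graph* has vertex set $Q$, and $(a,b)$ is adjacent to $(a',b')$ if $aa'\in E(G)$ or $bb'\in E(H)$. We encode its chromatic number without listing its edges, which keeps the plan short.

**Lemma 5.** *Let $\chi$ be the chromatic number of the conflict graph. For every $n\ge1+16|Q|+5|E(G)|+5|E(H)|$ we can construct, in time polynomial in $n$, a plan $\pi$ of length $n$ with*
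$$\chi\le\omega(\pi)\le\chi+8\qquad\text{and}\qquad\chi\le\kappa(\pi)\le\chi+6+\lambda(n).$$

*Proof.* We use the vertices of $G$ and $H$ as actions, along with $\mathtt y,\mathtt d,\mathtt p$. The blocks are as follows:

1. $(\mathtt y,\mathtt d,a,\mathtt y,b,\mathtt p,\mathtt y)$ for each $(a,b)\in Q$.
2. $(\mathtt d,a,b)$ and $(a,b,\mathtt p)$ for each $(a,b)\in Q$.
3. $(\mathtt d,u,u',\mathtt p)$ for each edge $uu'$ of $G$ or $H$, in one orientation.

We pad the block plan to length $n$.

**Claim:** $\chi\le\omega(\pi)$.

Consider a domain in which $\pi$ is well-justified. For $(a,b)\in Q$, choose a variable $x_{a,b}$ of the domain that rejects the plan obtained by omitting the middle $\mathtt y$ of the corresponding block of type 1. By Lemma 1, a violating window spans this position, and $\mathtt y$ adds $x_{a,b}$. The window contains no $\mathtt y$, so it is one of
$$(a,b),\quad(\mathtt d,a,b),\quad(a,b,\mathtt p),\quad(\mathtt d,a,b,\mathtt p).$$
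The first three are windows of $\pi$, so it is the last. Thus $\mathtt d$ deletes $x_{a,b}$, $\mathtt p$ requires it, and neither $a$ nor $b$ adds it. If adjacent pairs had the same variable, a block of type 3 would violate that variable. Hence $(a,b)\mapsto x_{a,b}$ is a proper coloring.

**Claim:** There are $\chi+6$ variables consistent with $\pi$ that together reject every $\pi'\lll\pi$ that retains all separators.

For each of the four sets $U\in\{\{\mathtt d\},\{\mathtt p\},V(G),V(H)\}$, take a variable that is added by $U$ and deleted by all separators. It is required by those separators that directly follow a block containing an action of $U$. These variables are consistent with $\pi$. They force every $\mathtt d$ and $\mathtt p$ to be retained, as well as every vertex in a block of type 1 or 2.

A fifth variable is required by $\mathtt d$. It is deleted by the separators that directly precede blocks of type 1, and added by $\mathtt y$ and all other separators. A sixth is deleted by $\mathtt p$, added by $\mathtt y$, and required by the separators that directly follow blocks of type 1. In $\pi$, both are added immediately before each step that requires them. They force the first and last $\mathtt y$ of each block of type 1 to be retained.

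Finally, fix an optimal coloring. For each color class $C$, let $x_C$ be deleted by $\mathtt d$ and required by $\mathtt p$. It is added by $\mathtt y$, by all separators, and by all vertices that occur in no pair of $C$. A window of $\pi$ violating $x_C$ would run from $\mathtt d$ to $\mathtt p$ within one block. In type 1, $\mathtt y$ lies between them. In type 3, one of $u,u'$ adds $x_C$, because $C$ is independent. So $x_C$ is consistent with $\pi$.

If the middle $\mathtt y$ of the block for $(a,b)$ is omitted, the plan is rejected by $x_C$ for the class $C$ of $(a,b)$. If a vertex of a block of type 3 is omitted, the plan is rejected by $x_C$ for any class $C$ in which the other vertex of that block occurs. This covers all positions and proves the claim.

The two upper bounds now follow from Lemma 2(ii) and (i). □

**Theorem 3.** *For every bound $f$ with $35\le f(n)\le n/22$, it is* NP-*complete to decide whether $\omega(\pi)\le f(|\pi|)$.*

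*Proof.* **Membership:** A domain is a certificate. We verify it by executing $\pi$ and all $\pi'\prec\pi$.

**Hardness:** We reduce from 3-colorability, which is NP-complete (Garey, Johnson, and Stockmeyer 1976). Let $G_0$ have $v$ vertices. For a sufficiently large constant $n_0$, put
$$n=v^3+n_0,\qquad k=f(n),\qquad g=9,\qquad K=k-(4g-1)\ge0 .$$
Let $G_1$ consist of $g$ copies of $G_0$ with all edges between different copies. Then $\chi(G_1)=g\,\chi(G_0)$.

Choose $K$ cells of a square array of side $\lceil\sqrt K\rceil$. Let $G$ be the disjoint union of $G_1$ and a clique on the occupied rows. Let $H$ be a clique on the occupied columns and one further vertex $b_0$. Let $Q$ consist of the chosen cells and $V(G_1)\times\{b_0\}$.

In the conflict graph, each chosen cell is adjacent to all other pairs, and the remaining pairs induce $G_1$. Hence $\chi=K+g\,\chi(G_0)$. The two cliques have at most $\lceil\sqrt K\rceil^2$ edges in total. So the length required by Lemma 5 is at most
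$$21K+O(\sqrt K+g^2v^2)\le\tfrac{21}{22}n+O(g^2n^{2/3})\le n. \tag{1}$$

Let $\pi$ be the plan of length $n$ from that lemma. If $\chi(G_0)\le3$, then $\omega(\pi)\le K+3g+(g-1)=k$. Otherwise, $\omega(\pi)\ge K+4g=k+1$. □

This includes $f(n)=\lceil\log n\rceil$, the case that BDB name as open. The upper end of the range is optimal up to a constant factor: whenever $\omega(\pi)$ is finite it is at most $n-1$ (BDB, Corollary 1), so the problem is in P for $f(n)\ge n-1$.

The same corollary makes it trivial to approximate finite values of $\omega(\pi)$ within a factor of $n$. The exponent of this factor cannot be reduced.

**Theorem 4.** *Let $0<\varepsilon<1$. Unless* P = NP*, no polynomial-time algorithm approximates $\omega(\pi)$ within a factor of $|\pi|^{1-\varepsilon}$ on the plans for which it is finite.*

*Proof.* For every $\varepsilon'>0$, it is NP-hard to approximate the chromatic number of a graph with $v$ vertices within $v^{1-\varepsilon'}$ (Zuckerman 2007). Given such a graph $G$ with $v\ge3$, let $H$ be a copy of $G$ and let $Q=V(G)\times V(H)$. Lemma 5 gives a plan $\pi$ of length $O(v^2)$. Coloring pairs by pairs of colors shows $\chi\le\chi(G)^2$.

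Conversely, let $U\subseteq V(G)$. Some color class of the conflict graph contains at least $|U|^2/\chi$ pairs of $U\times U$. Both projections of these pairs are independent in $G$, and one has size at least $|U|/\sqrt\chi$. Removing such sets $j$ times leaves at most $ve^{-j/\sqrt\chi}$ vertices. Hence $\chi(G)\le\sqrt\chi\ln v+1$.

An estimate $X$ with $\omega(\pi)\le X\le|\pi|^{1-\varepsilon}\omega(\pi)$ would therefore satisfy
$$\chi(G)\le\sqrt X\ln v+1\le O(v^{1-\varepsilon}\ln v)\cdot\chi(G).$$
For large $v$, this approximates $\chi(G)$ within $v^{1-\varepsilon/2}$. □

### Perfectly Justified Plans

The $n$ actions of a perfectly justified plan are executed in $n$ distinct states, since a loop could be omitted. So at least $\log n$ variables are always needed (compare BDB, Lemma 7). Hardness begins within a constant factor of this value.

**Theorem 5.** *For every bound $f$ with $17\log n\le f(n)\le O(\log n)$, it is* NP-*complete to decide whether $\kappa(\pi)\le f(|\pi|)$.*

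*Proof.* **Membership:** Guess a domain and verify that $\pi$ is valid in it. The domain has polynomially many states. For $i=0,\dots,n-1$ in turn, compute the states reached by valid subsequences of the first $i$ actions, each paired with a flag that records whether a position was omitted. Accept if the last action is executable in no flagged state obtained for $i=n-1$.

**Hardness:** Use the reduction of Theorem 3 with $g=7+\lambda(n)$. For large $n$, we have $4g-1=27+16\lceil\log n\rceil\le f(n)$, and (1) still holds. Lemma 5 gives $\chi\le\kappa(\pi)\le\chi+g-1$, so the same calculation applies. □

For larger bounds we return to term systems. Let $\psi$ be a Boolean circuit over the same atoms as $\Phi$, where some atoms may occur in no term. Let $\mu(\psi,\Phi)$ be the least number of clauses of $\Phi$ that together exclude all models of $\psi$, or $\infty$ if this is impossible. The *size* of $(\psi,\Phi)$ is the number of atoms and binary or unary gates plus $\|\Phi\|$.

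With $O(\log N)$ new atoms we can multiply $\mu(\psi,\Phi)$ by $N$. This lets us outweigh the additive error of Lemma 4.

**Lemma 6.** *There is an absolute constant $c>0$ such that, for every $\varepsilon>0$ and every bound $f$ with $n^\varepsilon\le f(n)\le2^{c\sqrt n}$, there is $n_0$ with the following property. Suppose we are given $(\psi,\Phi)$ of size $s$ and integers $h\ge1$ and $n$ such that*
$$n\ge\max\{n_0,(s/c)^2\}\qquad\text{and}\qquad f(n)\ge\big(s(h+1)\big)^4 .$$
*Then we can construct, in time polynomial in $n$, a plan $\pi$ of length $n$ such that $\kappa(\pi)\le f(n)$ if and only if $\mu(\psi,\Phi)\le h$.*

*Proof.* Let $k=f(n)$, $N=\lfloor k/(h+1)\rfloor+1\le k$, and $m=\lceil\log N\rceil$. Introduce new atoms $r_1,\dots,r_m$. Obtain $\Phi'$ by inserting all terms $\{r_i,\bar r_i\}$ into every $\Phi_j$. Let $\psi'$ state that $\psi$ holds and that the binary number $r_1\cdots r_m$ is less than $N$. This takes $O(s+m)$ gates.

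**Claim:** $\mu(\psi',\Phi')=N\cdot\mu(\psi,\Phi)$.

Take clauses of $\Phi$ that exclude all models of $\psi$. For each of the $N$ permitted assignments $\rho$ to the new atoms, extend a copy of each clause by the literals that are false under $\rho$. This gives clauses of $\Phi'$ that exclude all models of $\psi'$.

Conversely, take clauses of $\Phi'$ that exclude all models of $\psi'$. Each mentions every $r_i$, so it is disjoint from at most one $\rho$. For each permitted $\rho$, restrict the clauses disjoint from $\rho$ to the old atoms. The results are clauses of $\Phi$ that exclude all models of $\psi$. This proves the claim.

The transformation of Tseitin (1968) turns $\psi'$ into a CNF formula $\theta$ with $O(s+m)$ atoms and $|\theta|\in O(s+m)$ nonempty clauses of size at most three. The models of $\theta$ project exactly onto those of $\psi'$. For each clause of $\theta$, append to $\Phi'$ the set of singletons of its literals. Call the result $\Phi''$.

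**Claim:** $\mu(\psi',\Phi')\le\mu(\Phi'')\le\mu(\psi',\Phi')+|\theta|$.

The clauses of $\theta$ exclude all assignments that are not models of $\theta$, which gives the upper bound. For the lower bound, take clauses of $\Phi''$ that exclude all assignments. Those arising from an appended set exclude no model of $\theta$. Restrict the others to the atoms of $\psi'$. The results are clauses of $\Phi'$ that exclude all models of $\psi'$. This proves the claim.

Let $\ell$ be as in Lemma 4 for $\Phi''$. Since $\|\Phi''\|\in O((s+m)^2)$, there is an absolute constant $c_0$ with
$$2\ell+|\theta|\le B:=c_0(s+\log k)^2 .$$
Set $c=1/(2\sqrt{c_0})$. Both $s$ and $\log k$ are at most $c\sqrt n$, so $\ell\le B\le n$. Lemma 4 now gives a plan $\pi$ of length $n$ with
$$N\mu(\psi,\Phi)\le\kappa(\pi)\le N\mu(\psi,\Phi)+B+\lambda(n).$$

As $k\ge n^\varepsilon$, we can choose $n_0$ so that $c_0(1+\log k)^2+\lambda(n)\le\sqrt k$ for all $n\ge n_0$. Then $B+\lambda(n)\le s^2\sqrt k$, and therefore
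$$h+B+\lambda(n)\le(h+1)s^2\sqrt k\le\frac k{h+1}.$$
If $\mu(\psi,\Phi)\le h$, it follows that
$$\kappa(\pi)\le\frac{hk}{h+1}+h+B+\lambda(n)\le k .$$
Otherwise, $\kappa(\pi)\ge N(h+1)>k$. □

**Theorem 6.** *Let $\varepsilon>0$. For every bound $f$ with $n^\varepsilon\le f(n)\le n^{O(1)}$, it is $\Sigma_2^P$-complete to decide whether $\kappa(\pi)\le f(|\pi|)$. The problem in which a polynomially bounded $k$ is part of the input is also $\Sigma_2^P$-complete.*

*Proof.* **Membership:** This is Theorem 4 of BDB.

**Hardness:** Let $\varphi$ be a propositional formula with distinguished atoms $u_1,\dots,u_h$, where $h\ge1$. It is $\Sigma_2^P$-complete to decide whether some assignment to these atoms has no extension to a model of $\varphi$ (Stockmeyer 1976). With new atoms $u'_1,\dots,u'_h$, let
$$\psi=\bigvee_i(\neg u_i\wedge\neg u_i')\ \vee\ \Big(\varphi\wedge\bigwedge_i(u_i\leftrightarrow\neg u'_i)\Big).$$
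Let $\Phi$ be the list of the $2h$ sets $\{\{u_i\}\}$ and $\{\{u_i'\}\}$. Its inclusion-minimal clauses are the $\{u_i\}$ and $\{u'_i\}$. Thus $\mu(\psi,\Phi)\le h$ if and only if there is a set $U$ of at most $h$ of these atoms such that no model of $\psi$ makes all of $U$ true.

If $U$ contains neither $u_i$ nor $u_i'$ for some $i$, the first disjunct provides a model that makes $U$ true. Otherwise, $U$ contains exactly one atom of each pair. Such sets correspond to the assignments $\xi$ to the distinguished atoms, with $u_i$ true if and only if $u_i\in U$. A model of $\psi$ that makes $U$ true must satisfy the second disjunct, so it extends $\xi$ and satisfies $\varphi$. Conversely, a model of $\varphi$ extending $\xi$ yields such a model by setting $u'_i=\neg u_i$.

Hence $\mu(\psi,\Phi)\le h$ exactly for the positive instances. Since $h\le s$ and $f(n)\ge n^\varepsilon$, Lemma 6 applies with $n$ polynomial in $s$. □

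By Theorem 2, a bound can remain a real constraint far beyond polynomial size. In that range, the problem becomes harder still.

**Theorem 7.** *Let $\varepsilon>0$ and let $c$ be as in Lemma 6. For every bound $f$ with $2^{n^\varepsilon}\le f(n)\le2^{c\sqrt n}$, it is* NEXP-*complete to decide whether $\kappa(\pi)\le f(|\pi|)$. The problem in which an arbitrary $k$ is given in binary is also* NEXP-*complete.*

*Proof.* **Membership:** By Theorem 2, it suffices to guess a domain of at most exponential size that respects the bound. We then execute $\pi$ and all $\pi'\lll\pi$.

**Hardness:** The following tiling problem is NEXP-complete (Papadimitriou 1994, Chapter 20). We are given a set $\mathcal T$ of tiles, horizontal and vertical compatibility relations, a tile $\tau_0$, and a number $J$ in binary. We ask whether the $J\times J$ grid has a compatible tiling with $\tau_0$ in cell $(1,1)$. We may assume $J,|\mathcal T|\ge2$.

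Consider the graph whose vertices are the placements $(i,j,\tau)$ of a tile in a cell, where cell $(1,1)$ admits only $\tau_0$. Two distinct placements are adjacent if they use the same cell, or if they put incompatible tiles in neighboring cells. Tilings correspond to independent sets of size $J^2$. So a tiling exists if and only if the graph has a vertex cover of size at most
$$h=(J^2-1)(|\mathcal T|-1).$$

Give $(i,j,\tau)$ the *type* $(i\bmod3,\ j\bmod3,\ \tau)$. There are at most $9|\mathcal T|$ types, and a vertex and all its neighbors have pairwise distinct types. Name the vertices by the binary encodings of their triples, all of the same length.

We use an atom $y_{\{\alpha,\beta\}}$ for each pair of distinct types. We also use an atom $z_{\alpha,p,b}$ for each type $\alpha$, each bit position $p$ of a name, and $b\in\{0,1\}$. For an edge $e$ whose endpoints have types $\alpha$ and $\beta$, let $\eta_e$ make exactly the following atoms true:

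- the atom $y_{\{\alpha,\beta\}}$;
- for each endpoint and each $p$, the atom $z_{\gamma,p,b}$, where $\gamma$ is the type of that endpoint and $b$ is bit $p$ of its name.

Whether an assignment has this form can be checked in polynomial time. So we can construct a circuit $\psi$ of polynomial size whose models are exactly the $\eta_e$.

Let $\Phi=(\Phi_1)$. The terms of $\Phi_1$ are all sets $\{z_{\alpha,p,0},z_{\alpha,p,1}\}$, and all sets of two or three $y$-atoms whose indices have empty common intersection. There are polynomially many terms.

**Claim:** For a nonempty set $F$ of edges, a single clause of $\Phi$ can exclude all $\eta_e$ with $e\in F$ if and only if the edges of $F$ have a common endpoint.

Let $U$ be the set of atoms that are true in at least one of these $\eta_e$. All terms consist of positive literals. So such a clause exists if and only if no term is a subset of $U$, in which case we can take the positive literals outside $U$.

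Suppose that the edges have a common endpoint. Its type lies in the index of every $y$-atom of $U$. Also, distinct endpoints of edges in $F$ have distinct types, so $U$ records at most one name per type. Thus $U$ contains no term.

Conversely, suppose that $U$ contains no term, and let $y_{\{\alpha,\beta\}}\in U$. If one $y$-atom of $U$ had an index without $\alpha$ and one had an index without $\beta$, they would form a term together with $y_{\{\alpha,\beta\}}$. So some type, say $\alpha$, lies in all indices. Every edge of $F$ then has an endpoint of type $\alpha$. These endpoints have the same name, as $U$ contains no term $\{z_{\alpha,p,0},z_{\alpha,p,1}\}$. This proves the claim.

By the claim, $\mu(\psi,\Phi)$ is the minimum size of a vertex cover. Both $s$ and $\log h$ are polynomial in the size of the tiling instance. Since $f(n)\ge2^{n^\varepsilon}$, Lemma 6 applies with $n$ polynomial in that size. □

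Increasing the constant in the exponent makes the complexity drop from NEXP to coNP.

**Corollary 1.** *For every bound $f$ with $f(n)\ge2^{5\sqrt n}$, it is* coNP-*complete to decide whether $\kappa(\pi)\le f(|\pi|)$.*

*Proof.* For long plans, Theorem 2 makes the condition equivalent to $\kappa(\pi)<\infty$. Up to renaming actions, only finitely many plans remain. Now apply Theorem 1, whose reduction can be padded by Lemma 4. □

## Conclusion

We have completed the classification of the four learning problems posed by Bachor, Dekker, and Behnke (2025). Learning from a perfectly justified plan is coNP-complete without a bound and $\Sigma_2^P$-complete with a polynomial bound. With a bound in binary it is NEXP-complete, and the worst-case number of variables is $2^{\Theta(\sqrt n)}$. For well-justified plans, NP-hardness persists up to linear bounds, and the least number of variables is hard to approximate within $n^{1-\varepsilon}$. All lower bounds hold for a single observed plan.

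Some intermediate bounds remain unclassified. For perfect justification these include $\log^2 n$, where the reduction of Theorem 5 gives NP-hardness but we only know membership in $\Sigma_2^P$. For well-justification, the transition to polynomial time lies between $n/22$ and $n-1$. We have not tried to optimize the constants.
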